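\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Pp}{\mathsf{P}^{\perp}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\bf Deep Linear Transformers Far from the Ott--Antonsen Manifold:\\ Clustering in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

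\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the long-time behavior of tokens evolving under linear self-attention on the unit sphere. Li et al.\ recently described this behavior for four classes of query--key and value matrices $(A,V)$. They work in dimension two, in the mean-field limit, and with initial data on or near the Ott--Antonsen manifold. We prove clustering theorems that need none of these three restrictions. A formula for the expansion of phase-space volume gives an explicit open set of pairs $(A,V)$ for which almost every initial condition clusters exponentially fast. The result holds in every dimension, both in the mean-field model and for finitely many tokens above an explicit threshold. It covers $V=I$ with $A+A^\top\succ0$, as well as pairs whose clusters rotate forever. For $A=I$ and symmetric $V$ we find a Lyapunov function and determine the generic limit for every dimension and every number of tokens. In dimension two we show that every non-atomic initial distribution clusters whenever $\det(AV)<0$. Finally, for $V=I$, the condition $\tr A>0$ gives almost sure clustering of $n\ge3$ tokens in dimension two, and we show that it fails to do so in dimension three.
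\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A transformer \cite{vaswani} passes a sequence of tokens through many self-attention layers. If depth is read as time, and layer normalization as a projection onto the unit sphere, the tokens form a system of interacting particles \cite{sander,geshkovski}. For the linear attention kernel this system is
\begin{equation}\label{eq:LSA}\tag{LSA}
\dot x_k=\Pp_{x_k}\Big(\frac1n\sum_{j=1}^n\ip{x_k}{Ax_j}\,Vx_j\Big),\qquad k=1,\dots,n.
\end{equation}
Here $x_k\in\Sd$ with $d\ge2$, $\Pp_x y=y-\ip xy x$, $A\in\R^{d\times d}$ is the query--key matrix, and $V\in\R^{d\times d}$ is the value matrix. We say that the tokens \emph{cluster} if they concentrate near a pair of antipodal points, which is allowed to move.

If $A$ is symmetric and $V$ is a multiple of $A$, then \eqref{eq:LSA} is a gradient flow. Li, Maranzatto, Peszek, Teolis, Akkoc, Riedl, Ulukus and Garc\'ia Trillos \cite{source} went beyond this setting. They observed that for $d=2$ the model is a Kuramoto system with a pure second harmonic, so that its mean-field limit has a two-dimensional invariant family of distributions, the Ott--Antonsen (OA) manifold. On that family they analyzed four classes of matrices and found stationary clusters, rotating clusters and oscillations. Their stability theorems extend two of the clustering results to $L^p$ densities close to the OA manifold. Higher dimensions and atomic distributions, which include every finite system of tokens, were left open. This leads to the following question:
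\begin{center}
\begin{minipage}{0.92\textwidth}\centering
\textit{Which of these behaviors persist in arbitrary dimension, for finitely many tokens, and for initial data far from the OA manifold?}
\end{minipage}
\end{center}

In every dimension, all tokens are transported by one matrix $G(t)$, which solves a closed ODE \cite{li}. Away from the OA manifold the coefficients of this ODE depend on the whole initial distribution, and there is no explicit phase portrait to study. We therefore look for identities that hold for all initial distributions at once. The main one is a formula for the divergence of the matrix ODE. When volume expands, few trajectories can stay in the region where the tokens are spread out, because that region is too small to hold them.

\subsection{Contributions}

Table~\ref{tab:summary} compares our results with those of \cite{source}.

\begin{enumerate}[label=\textup{(\roman*)}]
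\item \textbf{A clustering criterion in every dimension.} Theorem~\ref{thm:criterion} gives an explicit inequality in $A$ and $V$ that implies almost sure exponential clustering. The matrices need not be symmetric or commute, and the initial distribution need not have a density or be close to any special family. Theorems~\ref{thm:case1} and~\ref{thm:case3} apply it to stationary and to rotating clusters.

\item \textbf{A classification for $A=I$ and symmetric $V$.} We show that $\tr(V\Sigma^2)$ is a Lyapunov function, where $\Sigma$ is the second moment of the tokens. Theorem~\ref{thm:case2} identifies the limit of almost every configuration, for all $d$, all $n$ and all symmetric $V$. Theorem~\ref{thm:case2mf} treats the mean-field model.

\item \textbf{Global results on the circle.} In each regime where \cite{source} proves clustering on the OA manifold, we obtain clustering for non-atomic data arbitrarily far from it. Theorem~\ref{thm:circle} also covers all pairs with $\det(AV)<0$.

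\item \textbf{A limit to extrapolation from the circle.} The experiments in \cite{source} suggest that, for $V=I$, the condition $\tr A>0$ remains sufficient for clustering when $d>2$. Proposition~\ref{prop:solitary} shows that this is false as an almost sure statement, for every $n\ge2$.
\end{enumerate}

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
&\textbf{Matrices}&\textbf{In \cite{source}}&\textbf{Here}\\
\midrule
\textbf{Case 1}&$V=I$, $A+A^\top\succ0$&near OA&all $d$; mean field or large $n$ (all $n$ if $A=A^\top$)\\
&$V=I$, $\tr A>0$&on OA&$d=2$; mean field or $n\ge3$\\
&$V=I$, $A\neq0$, $\det A\le0$&on OA&$d=2$; every non-atomic datum\\
\textbf{Case 2}&$A=I$, $V=V^\top$&on or near OA&all $d$; mean field or any $n$\\
\textbf{Case 3}&$A=I$, $V=aI+\text{skew}$, $a>0$&on OA&all $d$; mean field or large $n$\\
&the family \eqref{eq:case3}--\eqref{eq:case3cond}&on OA&$d=2$; every non-atomic datum with $\CR_2\ne0$\\
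\textbf{Case 4}&$v_{11}\ge v_{12}$&on OA&$d=2$; every non-atomic datum\\
\bottomrule
\end{tabular}
\caption{The long-time theorems of \cite{source} all concern the mean-field model with $d=2$. Unless the last column says ``every'', our statements are for generic initial data, in the sense given in each theorem.}
\label{tab:summary}
\end{table}

\subsection{Related Works}

\paragraph{Mathematical analysis of self-attention dynamics.}
In gradient models, almost sure clustering is usually proved by combining the \L{}ojasiewicz inequality with the center-stable manifold theorem \cite{markdahl,geshkovski,criscitiello}; see \cite{burger,kuehn} for general symmetric gradient regimes. Our proof of Theorem~\ref{thm:case2} follows this scheme. Its new ingredients are the Lyapunov function and the analysis of its critical points. For $V=\pm I$ that function is, up to a constant factor, the frame potential of Benedetto and Fickus \cite{benedetto}. For softmax attention, Altafini \cite{altafini} studies multistability under a symmetric value matrix, and Lin and Chang \cite{lin} construct rotating states caused by the antisymmetric part of $A$. We know of no earlier global clustering theorem for \eqref{eq:LSA} with $d\ge3$ outside the gradient regime.

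\paragraph{Low-dimensional reductions and dual Lyapunov methods.}
The reductions used in \cite{source} go back to Watanabe and Strogatz (WS) \cite{ws}, Ott and Antonsen \cite{oa}, and Marvel, Mirollo and Strogatz \cite{marvel}. The closest work after \cite{source} is that of S.~Li \cite{li}. It proves well-posedness and the matrix representation of the mean-field equation in every dimension, and derives the reduced equations on the angular central Gaussian family, which generalizes the OA manifold. The representation for finitely many particles is older; see \cite[Remark~3.2]{li}. We take this representation as known and use it to study long-time behavior outside that family.

The idea of deducing almost global convergence from volume expansion is due to Rantzer \cite{rantzer}. In Section~\ref{sec:circle} we use two further known tools: the contraction of cones by positive matrices \cite{birkhoff}, and the Lyapunov function of \cite{ws}, whose geometry is explained in \cite{chen}.

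\subsection{Outline}
Section~\ref{sec:model} recalls the matrix ODE and states the divergence formula. Section~\ref{sec:cases} contains the clustering criterion and the case studies in arbitrary dimension. Section~\ref{sec:circle} treats arbitrary initial data on the circle, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{Linear Self-Attention on the Sphere and its Volume Expansion}\label{sec:model}

\subsection{The Model and its Matrix Representation}

For a probability measure $\mu$ on $\Sd$ let
\[
\Sigma(\mu):=\int xx^\top d\mu(x),\qquad M(\mu):=V\,\Sigma(\mu)\,A^\top .
\]
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put $L:=\|A\|\,\|V\|$, so that $\|M\|\le L$. The mean-field equation is
\begin{equation}\label{eq:mf}
\partial_t\mu_t+\operatorname{div}\big(\mu_t\,\Pp_xM(\mu_t)x\big)=0 .
\end{equation}
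It has a unique global solution for each $\mu_0$, and $\mu_t$ depends weakly continuously on $\mu_0$ \cite[Theorem~2.4]{li}. For empirical measures it is exactly \eqref{eq:LSA}. We abbreviate $\Sigma(t):=\Sigma(\mu_t)$.

Clustering is measured by the \emph{spread}
\begin{equation}\label{eq:spread}
\CS(\mu):=1-\tr\Sigma^2=\iint|x\wedge y|^2\,d\mu(x)\,d\mu(y)=\int\|xx^\top-\Sigma\|_F^2\,d\mu(x).
\end{equation}
It vanishes exactly when $\mu$ is supported on a pair $\{u,-u\}$, that is, when $\Sigma=uu^\top$. If $\sigma_1$ is the largest eigenvalue of $\Sigma$, then $\sigma_1^2\le\tr\Sigma^2\le\sigma_1$, so
\begin{equation}\label{eq:sigma1}
1-\sigma_1\le\CS\le2(1-\sigma_1).
\end{equation}
For $d=2$ the order parameter $\CR_2=\int e^{2i\theta}d\mu$ of \cite{source} satisfies $|\CR_2|=2\sigma_1-1$, and $\CS=2\det\Sigma=\frac12(1-|\CR_2|^2)$.

For a matrix $G$, let $G\cdot\nu$ be the pushforward of $\nu$ under $\xi\mapsto G\xi/|G\xi|$.

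\begin{proposition}[Matrix representation {\cite[Theorem~3.1]{li}}]\label{prop:rep}
Let $\nu$ be a probability measure on $\Sd$, and let $G(t)$ solve
\begin{equation}\label{eq:G}
\dot G=M(G\cdot\nu)\,G,\qquad G(0)=G_0\in\GL_d(\R).
\end{equation}
Then $\mu_t=G(t)\cdot\nu$ is the solution of \eqref{eq:mf} with $\mu_0=G_0\cdot\nu$.
\end{proposition}

Indeed, if $\dot y=My$, then $x=y/|y|$ satisfies $\dot x=\Pp_xMx$. The vector field in \eqref{eq:G} is smooth on $\GL_d(\R)$ for every $\nu$. Since $\|M\|\le L$, it generates a complete flow $\phi_t$. In \cite{li} the trace of $M$ is removed, which only rescales $G$. We keep it, because the scale of $G$ enters our estimates.

We call $\{G\cdot\nu:G\in\GL_d(\R)\}$ the \emph{WS family} of $\nu$. These families partition the space of probability measures. For $d=2$, after doubling the angle, $\nu$ is the law of the constants of motion in \cite{source}, $G_0$ plays the role of the initial WS variables, and the uniform $\nu$ gives the OA manifold. The only feature of $\nu$ that we use is
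\[
\kappa(\nu):=\sup\{\nu(H):H\text{ is a hyperplane through the origin}\}.
\]
We call $\nu$ \emph{diffuse} if $\kappa(\nu)=0$. Every absolutely continuous measure is diffuse, and for $d=2$ diffuse means non-atomic. The empirical measure of almost every configuration of $n$ tokens has $\kappa\le(d-1)/n$.

The phrase ``almost every'' refers to Lebesgue measure for $G_0$, and to the product surface measure for configurations. The latter covers tokens drawn independently from any density. In general some exceptional set is needed, since the uniform measure is stationary when $A=V=I$.

\subsection{Expansion of Volume and Motion of Clusters}

For $q\in\R$ consider the measure $\omega_q:=|\det G|^{-d-q}\,dG$ on $\GL_d(\R)$, and for $x\in\Sd$ set
\begin{equation}\label{eq:Dq}
\CD_q(x):=\tr(V)\ip x{Ax}+\ip x{AVx}-2\ip x{Ax}\ip x{Vx}-q\ip{Ax}{Vx}.
\end{equation}

\begin{theorem}\label{thm:div}
For all $A$, $V$, $\nu$ and $q$, the divergence of the vector field in \eqref{eq:G} with respect to $\omega_q$ equals $\int\CD_q\,d(G\cdot\nu)$.
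\end{theorem}

\begin{remark}\label{rem:invariant}
If $V=I$, then $\CD_{d-1}\equiv0$, so the flow preserves $\omega_{d-1}$. If $A=I$, then $\CD_{-1}\equiv\tr V$. In particular, the traceless value matrices for which \cite{source} finds a Hamiltonian structure on the OA manifold preserve a volume for every $\nu$ and in every dimension.
\end{remark}

The next lemma describes how a cluster moves once it has formed.

\begin{lemma}\label{lem:motion}
Along every solution of \eqref{eq:mf} we have $|\dot\CS|\le8L\CS$ and
\[
\|\dot\Sigma-F(\Sigma)\|\le C\,\CS,\qquad F(\Sigma):=\tr(A\Sigma)\big(V\Sigma+\Sigma V^\top-2\tr(V\Sigma)\Sigma\big),
\]
where $C$ depends only on $A$ and $V$. Consequently:
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $V=I$ and $\int_0^\infty\CS\,dt<\infty$, then $\Sigma(t)\to uu^\top$ for some $u\in\Sd$.
\item If $\CS\to0$, $A+A^\top$ is definite, and $V$ has no real eigenvalue, then $\Sigma(t)$ does not converge.
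\end{enumerate}
\end{lemma}

Both statements are proved in Appendix~\ref{app:model}.

\section{Long-Time Behavior in Arbitrary Dimension: Case Studies}\label{sec:cases}

We first state a criterion for general matrices and then turn to the cases of \cite{source}, keeping their numbering. The proofs are in Appendix~\ref{app:cases}.

\subsection{A General Clustering Criterion}

Define
\[
\delta:=\min_{x\in\Sd}\CD_{d-2}(x),\qquad
\gamma:=\max_{x\in\Sd}|\Pp_xAx|\,|\Pp_xVx|,\qquad
c_d:=\begin{cases}0,&d=2,\\2d-3,&d\ge3.\end{cases}
\]

\begin{theorem}\label{thm:criterion}
Let $\nu$ be any probability measure on $\Sd$. If $d\ge3$, assume that $\ip{Ax}{Vx}>0$ for all $x\in\Sd$. Then, for almost every $G_0$, the solution of \eqref{eq:mf} with $\mu_0=G_0\cdot\nu$ satisfies
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\frac1t\log\CS(\mu_t)\le-\delta+c_d\big(\gamma+L\kappa(\nu)\big).
\end{equation}
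The same bound holds for almost every initial configuration of \eqref{eq:LSA}, with $(d-1)/n$ in place of $\kappa(\nu)$.
\end{theorem}

Under the hypothesis of the theorem, the inequality $\delta>c_d\gamma$ thus gives exponential clustering almost everywhere in every diffuse WS family. It gives the same for almost every configuration of $n>c_d(d-1)L/(\delta-c_d\gamma)$ tokens. These conditions on $(A,V)$ are open, and $\gamma=0$ whenever $A$ or $V$ is the identity. The rate cannot be improved in general. For $d=2$ and $A=V=I$ we have $\delta=1$, and on the OA manifold $\rho=|\CR_2|$ solves $\dot\rho=\frac12\rho(1-\rho^2)$, so that $\CS$ is of exact order $e^{-t}$.

\begin{proof}[Proof sketch]
Let $s_1\ge\dots\ge s_d$ be the singular values of $G$. The measure $\omega_{d-2}$ expands at rate at least $\delta$. In the variables $\log s_i$ its density is at most a constant times $s_1s_2^{-1}s_3^{-3}\cdots s_d^{-(2d-3)}$. For every $\nu$, the average of $\CS$ over the singular vectors is $O(s_2/s_1)$, which cancels the first two factors. It remains to bound the rate at which $s_3,\dots,s_d$ can decay. This is where $\gamma$ and $\kappa(\nu)$ enter.
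\end{proof}

\subsection{Case 1: \texorpdfstring{$V=I$}{V=I}}

\begin{theorem}\label{thm:case1}
Let $V=I$, and let $\lambda$ be the smallest eigenvalue of $\frac12(A+A^\top)$. Assume one of the following:
\begin{enumerate}
\item $\lambda>c_d\|A\|\,\kappa(\nu)$;
\item $A$ is symmetric and positive definite;
\item $d=2$, $\tr A>0$ and $\kappa(\nu)<\frac12$.
\end{enumerate}
Then, for almost every $G_0$, the solution with $\mu_0=G_0\cdot\nu$ satisfies $\Sigma(t)\to uu^\top$ for some $u\in\Sd$. Under the first two assumptions the convergence is exponential.

If one of the assumptions holds with $(d-1)/n$ in place of $\kappa(\nu)$, then for almost every initial configuration of \eqref{eq:LSA} there is $u\in\Sd$ such that each token converges to $u$ or to $-u$.
\end{theorem}

\begin{remark}[Closest result in the literature]
Theorem~4.7 of \cite{source} assumes that $d=2$, that $\lambda>0$, and that $\nu$ is an $L^p$ density close to the uniform one. Theorem~\ref{thm:case1} allows any dimension and any diffuse $\nu$. On the circle it also weakens $\lambda>0$ to $\tr A>0$. The exceptional sets are of different kinds: ours is a null set, while theirs is a prescribed neighborhood of the OA equilibrium.
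\end{remark}

The trace condition is special to the circle.

\begin{proposition}\label{prop:solitary}
Let $V=I$ and $n\ge2$, and let $A$ be symmetric with eigenvalues $\alpha_1\ge\dots\ge\alpha_d$. Suppose that
\[
\alpha_1>0\qquad\text{and}\qquad(n-1)\alpha_{d-1}+\alpha_d<0 .
\]
Then all configurations in some nonempty open set converge to equilibria with $x_1=\dots=x_{n-1}\ne\pm x_n$.
\end{proposition}

For example, $A=\operatorname{diag}(3,-1,-1)$ has positive trace and satisfies these hypotheses for every $n\ge2$.

\subsection{Case 2: \texorpdfstring{$A=I$, $V$}{A=I, V} Symmetric}

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $V$, and set $\CE(\mu):=\tr(V\Sigma^2)$. The velocity field is a multiple of the gradient of $\CE$ plus a rigid rotation. We show that the rotation is the orthogonal projection of the gradient term onto the space of rigid rotations. It therefore increases $\CE$ as well.

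\begin{theorem}\label{thm:case2}
Let $A=I$ and $V=V^\top$, and let $d$ and $n$ be arbitrary. Every solution of \eqref{eq:LSA} converges to an equilibrium. For almost every initial configuration the limit is as follows.
\begin{enumerate}
\item If $\lambda_1>0$, all tokens lie in $\{u,-u\}$ for a unit vector $u$ with $Vu=\lambda_1u$.
\item If $\lambda_1=0$, all tokens lie in $\ker V$.
\item If $\lambda_1<0$ and $r:=\min(n,d)$, there are orthonormal vectors $e_1,\dots,e_r$ with $Ve_i=\lambda_ie_i$ such that
\[
\Sigma=\Big(\sum_{i\le r}\lambda_i^{-1}\Big)^{-1}\sum_{i\le r}\lambda_i^{-1}e_ie_i^\top .
\]
\end{enumerate}
\end{theorem}

When $\lambda_1$ is simple and $n\ge2$, almost sure clustering therefore holds if and only if $\lambda_1\ge0$. This is the dichotomy proved on the OA manifold in \cite[Theorem~3.3]{source} and observed there numerically for $d=100$ and $n=200$. In the mean-field model several of the conclusions hold with no exceptional set.

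\begin{theorem}\label{thm:case2mf}
Let $A=I$ and $V=V^\top$.
\begin{enumerate}
\item If $\lambda_1>0$, there is a weakly open and dense set $\mathcal U$ of probability measures such that $\CS(\mu_t)\to0$ and $(V-\lambda_1I)\Sigma(t)\to0$ for every diffuse $\mu_0\in\mathcal U$. If moreover $\lambda_2<0$, this holds for every diffuse $\mu_0$.
\item If $\lambda_1=0$, then $V\Sigma(t)\to0$ for every diffuse $\mu_0$.
\item If $\lambda_1<0$, then $\Sigma(t)\to V^{-1}/\tr(V^{-1})$ for every diffuse $\mu_0$.
\end{enumerate}
\end{theorem}

For $d=2$, clustering also holds almost everywhere in each diffuse WS family whenever $V\ne0$ and $\lambda_1\ge0$. If $\lambda_2>0$, this follows from Theorem~\ref{thm:criterion}, since then $\delta=\lambda_2$. Otherwise it follows from Theorem~\ref{thm:circle} below.

\subsection{Case 3: Clusters that Rotate}

\begin{theorem}\label{thm:case3}
Let $a>0$ and $\Omega^\top=-\Omega$, and assume that $c_d\|aI+\Omega\|\,\kappa(\nu)<a$. Consider the solutions with $\mu_0=G_0\cdot\nu$.
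\begin{enumerate}
\item If $(A,V)=(I,aI+\Omega)$, then for almost every $G_0$ there is $u\in\Sd$ such that $\Sigma(t)-e^{t\Omega}uu^\top e^{-t\Omega}\to0$ exponentially fast.
\item If $\Omega$ is invertible, then for every pair $(A,V)$ in a neighborhood of $(I,aI+\Omega)$ and almost every $G_0$, the spread tends to zero exponentially fast and $\Sigma(t)$ does not converge.
\end{enumerate}
Both statements hold for almost every initial configuration of \eqref{eq:LSA} if $c_d(d-1)\|aI+\Omega\|<na$.
\end{theorem}

Clustering without convergence, which \cite{source} found on the OA manifold, thus occurs for an open set of pairs $(A,V)$ in every even dimension.

\section{Long-Time Behavior on the Circle for Arbitrary Initial Data}\label{sec:circle}

For $d=2$, two large classes of matrices can be treated one trajectory at a time. The proofs are in Appendix~\ref{app:circle}.

\begin{theorem}\label{thm:circle}
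Let $d=2$, and let $\mu_0$ be any probability measure. Assume one of the following:
\begin{enumerate}
\item $\det(AV)\le0$ and $\rank A+\rank V\ge3$;
\item $VA^\top+AV^\top$ is a multiple of $I$, $\tr(VZA^\top Z)>0$ for every nonzero traceless symmetric $Z$, and $\CR_2(0)\ne0$.
\end{enumerate}
Then
\[
\liminf_{t\to\infty}|\CR_2(t)|\ge1-2\kappa(\mu_0).
\]
\end{theorem}

Non-atomic data therefore cluster, and $n$ tokens on distinct lines satisfy $\liminf|\CR_2|\ge1-2/n$. Some loss for finite $n$ is unavoidable, by Proposition~\ref{prop:solitary} with $A=\operatorname{diag}(1,-n)$.

The second class contains the non-commuting family of \cite[Theorem~3.6]{source}, namely
\begin{equation}\label{eq:case3}
A=\begin{pmatrix}a_{11}&0\\0&a_{22}\end{pmatrix},\qquad
V=\begin{pmatrix}v_{11}&v_{12}\\-\frac{a_{22}}{a_{11}}v_{12}&\frac{a_{11}}{a_{22}}v_{11}\end{pmatrix},
\end{equation}
with
\begin{equation}\label{eq:case3cond}
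\frac{v_{11}}{a_{22}}>0,\qquad
\frac{a_{22}(a_{11}-a_{22})^4}{8a_{11}^3(a_{11}^2+a_{22}^2)}<\frac{v_{11}^2}{v_{12}^2}<\frac{4a_{22}^3}{a_{11}(a_{11}-a_{22})^2}.
\end{equation}

\begin{corollary}\label{cor:circle}
Let $d=2$, and let $\mu_0$ be non-atomic.
\begin{itemize}
\item \textbf{Case 1.} If $V=I$, $A\ne0$ and $\det A\le0$, then $|\CR_2(t)|\to1$. If $\det A<0$ and $\mu_0$ has an $L^p$ density for some $p>1$, then $\CR_2(t)$ also converges.
\item \textbf{Case 3.} If \eqref{eq:case3}--\eqref{eq:case3cond} hold and $\CR_2(0)\ne0$, then $|\CR_2(t)|\to1$ and $\CR_2(t)$ does not converge.
\item \textbf{Case 4.} If $A=I$ and $V=\left(\begin{smallmatrix}v_{11}&v_{12}\\-v_{12}&-v_{11}\end{smallmatrix}\right)$ with $v_{11}\ge v_{12}>0$, then $|\CR_2(t)|\to1$.
\end{itemize}
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The clustering regimes found in \cite{source} do not depend on the Ott--Antonsen ansatz. They follow from expansion of volume, from Lyapunov functions, or from an invariant cone. The first two mechanisms also give clustering theorems in every dimension and for finitely many tokens.

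\paragraph{Open questions.} We have not settled the following.
\begin{itemize}
\item For $d\ge3$, Theorem~\ref{thm:criterion} gives clustering only above a threshold on $n$. We do not know whether a threshold is needed when $V=I$ and $A$ is non-symmetric with $A+A^\top\succ0$.
\item For $d\ge3$ and $V=I$, we have no mean-field clustering theorem for indefinite $A$. Proposition~\ref{prop:solitary} separates only one token, so it does not rule one out.
\item We do not extend two non-clustering regimes of \cite{source} beyond the OA manifold: Case~1 with $A+A^\top\prec0$, and Case~4 with $v_{11}<v_{12}$. In the latter, the invariant measure of Remark~\ref{rem:invariant} has infinite mass, so it does not by itself give recurrence. Case~4 also remains open for $d\ge3$.
\end{itemize}

\appendix

\section{Proof Details for Section~\ref{sec:model}}\label{app:model}

\subsection{Proofs of Main Results}

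\begin{proof}[Proof of Theorem~\ref{thm:div}]
In this proof $e_1,\dots,e_d$ is the standard basis and subscripts denote coordinates. The measure $\omega_0$ is invariant under left multiplication. The vector fields $X_{ij}(G):=e_ie_j^\top G$ generate left multiplications, so they are divergence-free for $\omega_0$. The field in \eqref{eq:G} is $\sum_{i,j}M_{ij}X_{ij}$, and its $\omega_0$-divergence is therefore $\sum_{i,j}X_{ij}M_{ij}$.

With $\mu=G\cdot\nu$ we have $M_{ij}=\int(Vx)_i(Ax)_j\,d\mu$. Along $X_{ij}$, the point $x=G\xi/|G\xi|$ has velocity $x_j(e_i-x_ix)$. Hence
\[
X_{ij}M_{ij}=\int x_j\Big[\big(V_{ii}-x_i(Vx)_i\big)(Ax)_j+(Vx)_i\big(A_{ji}-x_i(Ax)_j\big)\Big]d\mu .
\]
Summing over $i$ and $j$ gives $\int\CD_0\,d\mu$. Passing to $\omega_q=|\det G|^{-q}\omega_0$ subtracts $q$ times
\begin{equation}\label{eq:det}
\frac d{dt}\log|\det G|=\tr M=\int\ip{Ax}{Vx}\,d\mu .
\end{equation}
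This is the claimed formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:motion}]
Two characteristics $x$ and $y$ satisfy
\[
\frac d{dt}(x\wedge y)=Mx\wedge y+x\wedge My-\big(\ip x{Mx}+\ip y{My}\big)\,x\wedge y .
\]
The first two terms are $M\otimes I+I\otimes M$ applied to $x\wedge y$. The right side thus has norm at most $4L|x\wedge y|$, and \eqref{eq:spread} gives $|\dot\CS|\le8L\CS$.

Next, with $X=xx^\top$,
\[
\dot\Sigma=\big[M\Sigma+\Sigma M^\top-2\tr(M\Sigma)\Sigma\big]-2\int\tr\big(M(X-\Sigma)\big)(X-\Sigma)\,d\mu .
\]
The integral is $O(\CS)$ by \eqref{eq:spread}. The bracket is a polynomial in $\Sigma$. It agrees with $F$ at every $\Sigma=uu^\top$ with $|u|=1$, because there $M\Sigma=\tr(A\Sigma)V\Sigma$. If $u$ is a top eigenvector of $\Sigma$, then $\|\Sigma-uu^\top\|_F\le2(1-\sigma_1)\le2\CS$. This proves $\|\dot\Sigma-F(\Sigma)\|\le C\CS$.

If $V=I$, then $F(\Sigma)=0$ because $\tr\Sigma=1$. So in (a) the matrix $\Sigma(t)$ converges, and its limit has zero spread. In (b), convergence would give $\Sigma(t)\to uu^\top$ and
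\[
\dot\Sigma\to F(uu^\top)=\ip u{Au}\big((\Pp_uVu)u^\top+u(\Pp_uVu)^\top\big)\ne0,
\]
which is impossible for a bounded function.
\end{proof}

\subsection{Auxiliary Lemmas}

Write $G=O\operatorname{diag}(s_1,\dots,s_d)O'$, where $O,O'$ are orthogonal and $s_1\ge\dots\ge s_d>0$. Let $v$ be the top right singular vector, so that $|G\xi|\ge s_1|\ip\xi v|$. In these coordinates $dG$ is a constant multiple of $\prod_{i<j}(s_i^2-s_j^2)\,ds\,dO\,dO'$, with Haar measure on the orthogonal factors; see, for instance, \cite{edelman}. Put $a_i:=\log s_i$. The bound $s_i^2-s_j^2\le s_i^2$ gives
\begin{equation}\label{eq:svd}
d\omega_q\le C\prod_{i=1}^d s_i^{\,d+1-2i-q}\;da\,dO\,dO' .
\end{equation}
Under $dO'$ the vector $v$ is uniformly distributed on $\Sd$. For $0<\varepsilon\le1$ set
\[
f_\varepsilon(v):=\int\frac{\varepsilon^2}{\varepsilon^2+\ip\xi v^2}\,d\nu(\xi),\qquad
k(\varepsilon):=\sup_{v\in\Sd}\int\min\Big\{1,\frac\varepsilon{|\ip\xi v|}\Big\}\,d\nu(\xi).
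\]

\begin{lemma}\label{lem:aux}
The following hold for every $\nu$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The largest eigenvalue of $\Sigma(G\cdot\nu)$ satisfies $1-\sigma_1\le f_{s_2/s_1}(v)\le k(s_2/s_1)$.
\item $\int_{\Sd}f_\varepsilon(v)\,dv\le C\varepsilon$, where $C$ depends only on $d$.
\item $\limsup_{\varepsilon\to0}k(\varepsilon)\le\kappa(\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $u$ be the top left singular vector and $x=G\xi/|G\xi|$. The component of $G\xi$ along $u$ is $s_1\ip\xi v$, and the orthogonal component has length at most $s_2$. Hence $1-\ip xu^2\le s_2^2/(s_2^2+s_1^2\ip\xi v^2)$. Integrate and use $\sigma_1\ge\ip u{\Sigma u}$. The second inequality holds between the integrands.

(ii) For fixed $\xi$, the set $\{v:|\ip\xi v|\le r\}$ has measure at most $Cr$. The integral is therefore at most $C\int_0^\infty2\varepsilon^2r^2(\varepsilon^2+r^2)^{-2}dr=C'\varepsilon$.

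(iii) Take $\varepsilon_j\to0$ and any $v_j\in\Sd$. We may assume that $v_j\to v$. The integrands are at most $1$ and tend to $0$ outside $v^\perp$. By dominated convergence, the upper limit of the integrals is at most $\nu(v^\perp)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\mathcal B\subset(\Sd)^n$ be a Borel set, and let $\GL_d(\R)$ act on each token by $\xi\mapsto G\xi/|G\xi|$. Suppose that $G_0\cdot X\notin\mathcal B$ for almost every $G_0$ whenever the empirical measure of $X$ has $\kappa\le(d-1)/n$. Then $\mathcal B$ is a null set.
\end{lemma}

\begin{proof}
Almost every $X$ has $\kappa\le(d-1)/n$. By Fubini's theorem there is one $G_0$ such that $G_0\cdot X\notin\mathcal B$ for almost every $X$. The claim follows because $G_0$ acts by a diffeomorphism.
\end{proof}

By Lemma~\ref{lem:transfer}, the statements about configurations in Theorems~\ref{thm:criterion}, \ref{thm:case1} and~\ref{thm:case3} follow from the statements about $G_0$. Here we also use that, for finite $n$, the convergence $\Sigma(t)\to uu^\top$ forces $\ip{x_k(t)}u^2\to1$. By continuity, each token then converges to $u$ or to $-u$.

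\section{Proof Details for Section~\ref{sec:cases}}\label{app:cases}

\subsection{The Clustering Criterion}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
We control the small singular values through
\[
N(G):=\tfrac12\log\det(I+GG^\top)-\log|\det G|=\sum_{i}\tfrac12\log(1+s_i^{-2})\ \ge\ \sum_i\max\{-a_i,0\}.
\]

\textbf{Step 1: The volume estimate.} Fix $\eta\ge0$. We claim that for almost every $G_0$,
\begin{equation}\label{eq:step1}
\Big(d=2\ \text{ or }\ \limsup_{t\to\infty}\frac{N(G(t))}t\le\eta\Big)\quad\Longrightarrow\quad\limsup_{t\to\infty}\frac1t\log\CS(\mu_t)\le-\delta+c_d\eta .
\end{equation}
Let $\eta'>\eta$. Let $\mathcal K_t$ be the set of $G$ such that $|a_i|\le(L+1)t$ for all $i$ and, if $d\ge3$, $N(G)\le\eta't$. Put $\psi_t(G):=\CS(G\cdot\nu)\mathbf 1_{\mathcal K_t}(G)$. By \eqref{eq:sigma1} and Lemma~\ref{lem:aux}(i)--(ii), the integral of $\CS(G\cdot\nu)$ over $O$ and $O'$ is at most $Cs_2/s_1$. Now \eqref{eq:svd} with $q=d-2$ gives
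\[
\int\psi_t\,d\omega_{d-2}\le C\int_{\mathcal K_t}\frac{s_2}{s_1}\prod_{i=1}^ds_i^{3-2i}\,da
=C\int_{\mathcal K_t}\exp\Big(-\sum_{i\ge3}(2i-3)a_i\Big)da\le Ct^de^{c_d\eta't}.
\]
By Theorem~\ref{thm:div} and Liouville's formula, the Jacobian of $\phi_t$ with respect to $\omega_{d-2}$ is at least $e^{\delta t}$. Therefore
\[
\int\psi_t(\phi_tG_0)\,d\omega_{d-2}(G_0)\le Ct^de^{-(\delta-c_d\eta')t}.
\]
Let $c<\delta-c_d\eta'$. Multiply by $e^{ct}$ and integrate in $t$. By Tonelli's theorem, $\int_0^\infty e^{ct}\psi_t(G(t))\,dt<\infty$ for almost every $G_0$.

Since $\|M\|\le L$, the norms of $G(t)$ and $G(t)^{-1}$ are $O(e^{Lt})$. So the left side of \eqref{eq:step1} implies that $G(t)\in\mathcal K_t$ for all large $t$, and hence that $\int_0^\infty e^{ct}\CS(\mu_t)\,dt<\infty$. Lemma~\ref{lem:motion} gives $\CS(\mu_t)\le e^{8L}\int_t^{t+1}\CS(\mu_s)\,ds$, so $\CS(\mu_t)=O(e^{-ct})$. Letting $\eta'\downarrow\eta$ and $c\uparrow\delta-c_d\eta$ along a sequence proves \eqref{eq:step1}. This settles the case $d=2$.

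\textbf{Step 2: Growth of $N$.} Let $d\ge3$ and $\Pi:=(I+GG^\top)^{-1}$. Differentiating along \eqref{eq:G} gives
\[
\dot N=\tr\big(M(I-\Pi)\big)-\tr M=-\int\ip{Ax}{\Pi Vx}\,d\mu_t(x).
\]
Since $0\preceq\Pi\preceq I$, the integrand is at most $L$ in absolute value. It is also at most $\gamma+2L|\Pi x|$, because
\[
\ip{Ax}{\Pi Vx}=\ip x{Vx}\ip{Ax}{\Pi x}+\ip x{Ax}\ip{\Pi x}{\Pp_xVx}+\ip{\Pp_xAx}{\Pi\,\Pp_xVx}.
\]
We have $\|\Pi G\|=\max_is_i/(1+s_i^2)\le\frac12$. For $x=G\xi/|G\xi|$ this gives $2|\Pi x|\le1/|G\xi|\le1/(s_1|\ip\xi v|)$. Hence, whenever $s_1\ge1$,
\[
\dot N\le\gamma+L\,k(1/s_1).
\]
By \eqref{eq:det} and the assumption $\ip{Ax}{Vx}>0$, we have $|\det G(t)|\to\infty$, so $s_1\to\infty$. Lemma~\ref{lem:aux}(iii) now gives $\limsup N(G(t))/t\le\gamma+L\kappa(\nu)$ for every $G_0$. Together with \eqref{eq:step1}, this proves \eqref{eq:rate}.
\end{proof}

\subsection{Case 1}

\begin{proof}[Proof of Theorem~\ref{thm:case1}]
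By Lemma~\ref{lem:motion}(a) it suffices to show that $\int_0^\infty\CS\,dt<\infty$. Since $\|\dot\Sigma\|\le C\CS$, exponential decay of $\CS$ gives exponential convergence of $\Sigma$. For $V=I$ we have $\CD_{d-2}(x)=\ip{Ax}{Vx}=\ip x{Ax}$. Thus $\delta=\lambda$ and $\gamma=0$.

\textbf{Assumption 1.} Theorem~\ref{thm:criterion} applies, and the right side of \eqref{eq:rate} is negative.

\textbf{Assumption 2.} Here $\frac d{dt}(G^\top AG)=2G^\top A\Sigma AG\succeq0$. So $s_d$ stays bounded away from zero, and $N$ is bounded. Apply \eqref{eq:step1} with $\eta=0$.

\textbf{Assumption 3.} The flow preserves $\omega_1$ by Remark~\ref{rem:invariant}. Define
\[
\Lambda(G):=\log|\det G|-\int\log|G\xi|\,d\nu(\xi),\qquad U(v):=\int\log\frac1{|\ip\xi v|}\,d\nu(\xi).
\]
The Cayley--Hamilton theorem gives $\Sigma-\Sigma^2=(\det\Sigma)I$, so
\[
\dot\Lambda=\tr M-\tr(M\Sigma)=\tr\big(A^\top(\Sigma-\Sigma^2)\big)=\tfrac12\tr(A)\,\CS .
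\]
This is positive on all of $\GL_2(\R)$, since $\kappa(\nu)<1$.

\emph{Claim 1: $e^{2U}\in L^p(\mathbb S^1)$ for some $p>1$.} Choose $\kappa'>\kappa(\nu)$ and $p>1$ with $2p\kappa'<1$. Fix $v_0\in\mathbb S^1$. The two points of $v_0^\perp\cap\mathbb S^1$ have an open neighborhood $E$ with $\nu(E)\le\kappa'$. For $v$ near $v_0$, the contribution of the complement of $E$ to $U(v)$ is bounded. If $\nu(E)=0$, then $U$ is bounded near $v_0$. Otherwise Jensen's inequality gives
\[
e^{2pU(v)}\le\frac C{\nu(E)}\int_E|\ip\xi v|^{-2p\kappa'}\,d\nu(\xi),
\]
and the right side is integrable in $v$. The claim follows by compactness.

\emph{Claim 2: for every $R$, the function $\psi(G):=\CS(G\cdot\nu)\mathbf 1_{\{\Lambda(G)\ge-R\}}$ is $\omega_1$-integrable.} From $|G\xi|\ge s_1|\ip\xi v|$ we get $\Lambda\le a_2+U(v)$. So $a_2\ge-R-U(v)$ wherever $\psi\ne0$. By \eqref{eq:svd}, $d\omega_1\le Ce^{-2a_2}da\,dO\,dO'$. Use $a_2$ and $\varepsilon=s_2/s_1$ as variables, bound $\CS$ by $2f_\varepsilon(v)$, and integrate in $a_2$. This gives
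\[
\int\psi\,d\omega_1\le Ce^{2R}\int_0^1\frac{d\varepsilon}\varepsilon\int_{\mathbb S^1}e^{2U(v)}f_\varepsilon(v)\,dv
\le Ce^{2R}\,\|e^{2U}\|_{L^p}\int_0^1\varepsilon^{-1/p}\,d\varepsilon<\infty .
\]
The second inequality uses H\"older's inequality, $0\le f_\varepsilon\le1$ and Lemma~\ref{lem:aux}(ii).

Now let $B\subset\GL_2(\R)$ be compact, and choose $R$ with $\Lambda\ge-R$ on $B$. Since $\Lambda$ increases along orbits, each orbit spends a total time of at most
\[
T_B:=\frac{\max_B\Lambda-\min_B\Lambda}{\min_B\dot\Lambda}
\]
in $B$. Moreover $\CS=\psi$ along forward orbits that start in $B$. The invariance of $\omega_1$ yields
\[
\int_B\int_0^\infty\CS(\mu_t)\,dt\,d\omega_1(G_0)=\int\psi(G)\int_0^\infty\mathbf 1_B(\phi_{-t}G)\,dt\,d\omega_1(G)\le T_B\int\psi\,d\omega_1<\infty .
\]
Hence $\int_0^\infty\CS\,dt<\infty$ for almost every $G_0\in B$, and $B$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:solitary}]
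The configurations $(u,\dots,u,w)$ form an invariant manifold $\mathcal M$. On it, with $f:=\ip u{Aw}$,
\[
\dot u=\tfrac1nf\,\Pp_uw,\qquad\dot w=\tfrac{n-1}nf\,\Pp_wu,\qquad
\dot f=f\Big(\tfrac{n-1}n\ip u{Au}+\tfrac1n\ip w{Aw}-\ip uwf\Big).
\]
So $\mathcal N:=\{f=0\}\subset\mathcal M$ consists of equilibria.

The hypotheses force $\alpha_d<0$. Let $w$ be a unit eigenvector for $\alpha_d$. On unit vectors $u\perp w$, the form $\ip u{Au}$ takes every value in $[\alpha_{d-1},\alpha_1]$. We can therefore choose such a $u$ with $0<(n-1)\ip u{Au}<-\alpha_d$. Put
\[
m_u:=\tfrac{n-1}n\ip u{Au}>0,\qquad m_w:=\tfrac1n\alpha_d<-m_u .
\]
Near this point $\mathcal N$ is a hypersurface of $\mathcal M$, since moving $u$ in the direction $w$ changes $f$ at rate $\alpha_d\ne0$.

The Jacobian of \eqref{eq:LSA} at this point vanishes on $T\mathcal N$ and preserves $T\mathcal M$. On $T\mathcal M/T\mathcal N$ it acts by $m_u+m_w<0$. The quotient by $T\mathcal M$ is parametrized by the differences $h_k-h_1\in u^\perp$, $2\le k\le n-1$, of the perturbations of the tokens. The variation of $M$ cancels in each difference, so each evolves by the operator $\Pp_uM-m_uI=m_www^\top-m_uI$. Its eigenvalues on $u^\perp$ are negative.

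Thus the eigenvalue $0$ is semisimple with eigenspace $T\mathcal N$, and all other eigenvalues are negative. Under these conditions the generalized principle of linearized stability \cite[Theorem~2.1]{pruss} states that the equilibrium is stable and that every solution starting close enough to it converges to a point of $\mathcal N$. Since $u\perp w$, the nearby points of $\mathcal N$ have $x_1\ne\pm x_n$.
\end{proof}

\subsection{Case 2}

Throughout this subsection $A=I$ and $V=V^\top$. Let $M_s$ and $M_a$ be the symmetric and antisymmetric parts of $M=V\Sigma$. The velocity field is $\mathsf g+\mathsf r$, where
\[
\mathsf g(x):=\Pp_xM_sx,\qquad\mathsf r(x):=M_ax .
\]
Norms and inner products of tangent fields are taken in $L^2(\mu)$. For configurations this is the metric $\frac1n\sum_k|h_k|^2$.

\begin{lemma}\label{lem:lyap}
We have $\nabla\CE=4\mathsf g$ and $\ip{\mathsf g}{\mathsf r}=\|\mathsf r\|^2$. Consequently $\|\mathsf r\|\le\|\mathsf g\|$, and
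\begin{equation}\label{eq:lyap}
\dot\CE=4\big(\|\mathsf g\|^2+\|\mathsf r\|^2\big)\ge\tfrac14\|\nabla\CE\|^2\ge\tfrac12\|\nabla\CE\|\,\|\mathsf g+\mathsf r\| .
\end{equation}
If $\|\mathsf g\|=0$, then $V$ commutes with $\Sigma$, and $\mu$ is concentrated on the eigenspaces of the symmetric matrix $M$.
\end{lemma}

\begin{proof}
A tangent field $h$ changes $\Sigma$ at the rate $\Sigma'=\int(hx^\top+xh^\top)\,d\mu$. It changes $\CE$ at the rate $2\tr(M_s\Sigma')=4\ip{\mathsf g}h$. Next,
\[
\ip{\mathsf g-\mathsf r}{\mathsf r}=\int\ip{(M_s-M_a)x}{M_ax}\,d\mu=\tr(MM_a\Sigma)=\tr(\Sigma V\Sigma\,M_a)=0,
\]
because $\Sigma V\Sigma$ is symmetric and $M_a$ is antisymmetric. This gives $\|\mathsf r\|\le\|\mathsf g\|$ and \eqref{eq:lyap}.

If $\|\mathsf g\|=0$, then $\|\mathsf r\|=0$. So $M_a\Sigma=0$, that is, $V\Sigma^2=\Sigma V\Sigma$. Transposing shows that $V$ commutes with $\Sigma^2$, and hence with its square root $\Sigma$. Thus $M=M_s$, and $\Pp_xMx=0$ for $\mu$-almost every $x$.
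\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:case2}]
By Lemma~\ref{lem:lyap}, the equilibria are exactly the critical points of $\CE$ on $(\Sd)^n$.

\textbf{Step 1: Convergence.} Along a solution $X(t)$ the energy increases to a limit $\CE_\infty$. If the limit is reached in finite time, the solution is an equilibrium. Otherwise we use that $\CE$ is analytic on a compact analytic manifold. The \L{}ojasiewicz inequality (see \cite{absil}) provides $\theta\in(0,1)$ and $C$ such that $|\CE-\CE_\infty|^{1-\theta}\le C\|\nabla\CE\|$ whenever $|\CE-\CE_\infty|$ is small. With \eqref{eq:lyap} this gives $-\frac d{dt}(\CE_\infty-\CE)^\theta\ge c\|\dot X\|$ for large $t$. So the trajectory has finite length and converges.

\textbf{Step 2: Almost every limit has a negative semidefinite Hessian.} Let $H$ be the Hessian of $\CE$ at an equilibrium, and let $\mathcal J$ be the Jacobian of \eqref{eq:LSA} there. Expanding $\dot\CE\ge\frac14\|\nabla\CE\|^2$ to second order gives $\ip{Hh}{\mathcal Jh}\ge\frac14\|Hh\|^2$. Suppose that $H$ has positive eigenvalues, and let $\beta$ be the smallest of them. Along $\dot h=\mathcal Jh$,
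\[
\frac d{dt}\ip{Hh}h\ge\tfrac12\|Hh\|^2\ge\tfrac\beta2\ip{Hh}h .
\]
So some solution of the linearized equation grows exponentially, and $\mathcal J$ has an eigenvalue with positive real part.

We apply the center-stable manifold theorem \cite[Theorem~III.7]{shub} to the time-one map. It gives an open neighborhood of such an equilibrium in which the points whose forward orbits never leave lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. A trajectory that converges to one of the equilibria eventually stays in one of the neighborhoods. Since the time-one map is a diffeomorphism, the initial points of these trajectories form a null set.

\textbf{Step 3: Equilibria with $H\preceq0$.} By Lemma~\ref{lem:lyap} there is an orthonormal basis with $Ve_i=\lambda_ie_i$ and $\Sigma e_i=\sigma_ie_i$. Put $m_i:=\lambda_i\sigma_i$. Each token lies in an eigenspace $W_m=\operatorname{span}\{e_i:m_i=m\}$ of $M$. Rotating all tokens by an angle $s$ in the plane of $e_i$ and $e_j$ changes $\CE$ by $-(\lambda_i-\lambda_j)(\sigma_i^2-\sigma_j^2)\sin^2s$. Since $H\preceq0$, we can order the basis so that both $(\lambda_i)$ and $(\sigma_i)$ are nonincreasing.

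Move each $x_k$ along the geodesic with initial velocity $h_k\perp x_k$. Then $\Sigma'=\frac1n\sum_k(h_kx_k^\top+x_kh_k^\top)$ and $\Sigma''=\frac2n\sum_k(h_kh_k^\top-|h_k|^2x_kx_k^\top)$. Hence
\begin{equation}\label{eq:hess}
\tfrac14\ip{Hh}h=\tfrac12\tr\big(V\Sigma'^2\big)+\frac1n\sum_k\big(\ip{h_k}{Mh_k}-|h_k|^2\ip{x_k}{Mx_k}\big).
\end{equation}

\emph{Claim 1: if $m<m_i$ for some $i$, then the tokens in $W_m$ are linearly independent.} Otherwise there is a nontrivial relation $\sum_kc_kx_k=0$ among them. Take $h_k=c_ke_i$ for these tokens and $h_k=0$ for the others. Then $\Sigma'=0$, and \eqref{eq:hess} equals $\frac1n(m_i-m)\sum_kc_k^2>0$, a contradiction.

\emph{Claim 2: if $m_i>m_j$ and $\sigma_j>0$, then $\sigma_i<\sigma_j$.} Take $h_k=\alpha\ip{x_k}{e_j}e_i+\beta\ip{x_k}{e_i}e_j$ with $\alpha,\beta\in\R$. This is tangent, because $\ip{x_k}{e_i}\ip{x_k}{e_j}=0$. Now \eqref{eq:hess} equals
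\[
\tfrac12(\lambda_i+\lambda_j)(\alpha\sigma_j+\beta\sigma_i)^2+(m_i-m_j)(\alpha^2\sigma_j-\beta^2\sigma_i).
\]
Suppose that $\sigma_i\ge\sigma_j$, and choose $\alpha=\sigma_i+\varepsilon$ and $\beta=-\sigma_j$. The first term is $O(\varepsilon^2)$, and the second is at least $2\varepsilon(m_i-m_j)\sigma_i\sigma_j$. The sum is positive for small $\varepsilon>0$, a contradiction.

\emph{Claim 3: all tokens lie in one eigenspace of $M$.} Suppose that $W_m$ contains $n_m\ge1$ tokens, and that they span a space of dimension $r_m$. Then $\Sigma$ has $r_m$ positive eigenvalues on $W_m$, with sum $n_m/n$. Their mean is at least $1/n$, with equality if the tokens are independent. Suppose that $W_m$ and $W_{m'}$ both contain tokens, with $m>m'$. By Claim~1 the mean for $m'$ is $1/n$. By Claim~2 the mean for $m$ is strictly smaller, which is impossible.

Let $r:=\rank\Sigma$. By Claim~3 we have $\lambda_1\sigma_1=\dots=\lambda_r\sigma_r=:m$.
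\begin{itemize}
\item Let $\lambda_1>0$. The ordering forces $\lambda_1=\dots=\lambda_r$. If $r\ge2$, take a nonzero $h_1\perp x_1$ in the span of the tokens, and $h_k=0$ for $k\ge2$. Then \eqref{eq:hess} equals $\frac12\lambda_1\tr\Sigma'^2>0$. So $r=1$, and all tokens lie in $\{e_1,-e_1\}$.
\item Let $\lambda_1=0$. Then $m=0$, so $V\Sigma=0$ and all tokens lie in $\ker V$.
\item Let $\lambda_1<0$. Then $m<0$ and $\sigma_i=m/\lambda_i$ for $i\le r$. If $r<d$, then $m_d=0>m$, and Claim~1 gives $r=n$. So $r=\min(n,d)$, and $\tr\Sigma=1$ determines $m$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:case2mf}]
Let $\mu_0$ be diffuse, and solve \eqref{eq:G} with $\nu=\mu_0$ and $G_0=I$. The energy increases to a limit $m$. The function $\|\mathsf g\|^2$ is a polynomial in finitely many moments of $\mu_t$, so it is Lipschitz in $t$. It is integrable by \eqref{eq:lyap}, and hence tends to zero.

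\textbf{Step 1: Limit points.} Every sequence $t_j\to\infty$ has a subsequence along which $G/\|G\|_F$ converges to some $G_*\ne0$. Let $W$ be the range of $G_*$, and let $P_W$ be the orthogonal projection onto $W$. Since $\mu_0(\ker G_*)=0$, the measures $\mu_{t_j}$ converge weakly to $\mu_*:=G_*\cdot\mu_0$ along this subsequence. The measure $\mu_*$ is concentrated on $W$. It gives no mass to a proper subspace of $W$, because the preimage of such a subspace under $G_*$ is a proper subspace of $\R^d$.

We have $\|\mathsf g\|=0$ at $\mu_*$. By Lemma~\ref{lem:lyap}, $\mu_*$ is concentrated on the finitely many eigenspaces of $M(\mu_*)$, so one of them contains $W$. The corresponding eigenvalue equals $\tr(M(\mu_*)\Sigma(\mu_*))=\CE(\mu_*)=m$. Since $\Sigma(\mu_*)$ has range $W$ and vanishes on $W^\perp$,
\begin{equation}\label{eq:limit}
V\Sigma(\mu_*)=mP_W .
\end{equation}

\textbf{Step 2: If $m<0$, then $W=\R^d$.} By \eqref{eq:limit}, all limit points of the continuous function $\tr M(\mu_t)/m$ are integers. So it converges to an integer $r$, and $\dim W=r$ for every limit point. Again by \eqref{eq:limit},
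\[
\frac d{dt}\log\det G\to rm,\qquad\frac d{dt}\log\|G\|_F=\frac{\tr(G^\top MG)}{\|G\|_F^2}\to m .
\]
Since $\det G\le\|G\|_F^d$, we get $rm\le dm$, so $r=d$. Thus $m<0$ implies that $V=m\Sigma(\mu_*)^{-1}\prec0$ and that $\Sigma(t)\to V^{-1}/\tr(V^{-1})$.

\textbf{Step 3: Conclusion.} If $\lambda_1<0$, then $m\le\lambda_1/d<0$, and Step~2 gives part~3. If $\lambda_1\ge0$, Step~2 shows that $m\ge0$. For $\lambda_1=0$ this forces $m=0$, and \eqref{eq:limit} gives part~2.

Let $\lambda_1>0$. If $m=0$, then $V$ is singular by \eqref{eq:limit}. If $m>0$, then $W$ is invariant under $V$, and $\Sigma(\mu_*)=m(V|_W)^{-1}$ on $W$. Taking the trace gives $1/m=\sum_{i\in I}1/\lambda_i$, where $I$ indexes the eigenvalues of $V|_W$, all of which are positive. So $m$ lies in a finite subset of $[0,\lambda_1]$ that depends only on $V$.

If $m=\lambda_1$, then $W$ is a line in $\ker(V-\lambda_1I)$ for every limit point, which is the conclusion of part~1. If $\lambda_2<0$, no other value of $m$ is possible. In general, let $m'<\lambda_1$ be an upper bound for the other values, and let $\mathcal U$ be the set of all initial measures with $\sup_t\CE(\mu_t)>m'$. Every diffuse $\mu_0\in\mathcal U$ has $m=\lambda_1$. The set $\mathcal U$ is open by continuous dependence on the initial datum. It is dense because, by Theorem~\ref{thm:case2}, it contains the empirical measure of almost every configuration, for every $n$.
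\end{proof}

\subsection{Case 3}

\begin{proof}[Proof of Theorem~\ref{thm:case3}]
For $(A,V)=(I,aI+\Omega)$ we have $\ip{Ax}{Vx}=a$, $\gamma=0$ and $\CD_{d-2}=da-(d-1)a=a$. By Theorem~\ref{thm:criterion}, $\CS$ decays exponentially for almost every $G_0$. In Lemma~\ref{lem:motion} we have $F(\Sigma)=\Omega\Sigma-\Sigma\Omega$. So the derivative of $e^{-t\Omega}\Sigma(t)e^{t\Omega}$ is $O(\CS)$, and this matrix converges exponentially fast to some $uu^\top$. This proves part~1.

If $\Omega$ is invertible, then $aI+\Omega$ has no real eigenvalue. This property persists under small perturbations of $(A,V)$. So do $A+A^\top\succ0$, the positivity of $\ip{Ax}{Vx}$, and the negativity of the right side of \eqref{eq:rate}. The size of the neighborhood depends on $\nu$ only through an upper bound on $\kappa(\nu)$. Part~2 follows from Theorem~\ref{thm:criterion} and Lemma~\ref{lem:motion}(b).
\end{proof}

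\section{Proof Details for Section~\ref{sec:circle}}\label{app:circle}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
We may assume that $\kappa(\mu_0)<1$. Then $\Sigma(g\cdot\mu_0)$ is positive definite, uniformly for $g$ in compact subsets of $\mathrm{SL}_2(\R)$. Solve \eqref{eq:G} with $\nu=\mu_0$ and $G_0=I$, and put $g:=G/\sqrt{\det G}$. We have $s_2/s_1=\|g\|^{-2}$ and $|\CR_2|=2\sigma_1-1$. By Lemma~\ref{lem:aux}(i) and (iii), it suffices to prove that $\|g(t)\|\to\infty$.

For this we find a nondecreasing $C^1$ function $h$ on $[1,\infty)$ with the following property:
\begin{equation}\label{eq:escape}
\text{for each $R$ there is $c_R>0$ such that $h(t)\le1/c_R$ and $\dot h(t)\ge c_R$ whenever $\|g(t)\|\le R$.}
\end{equation}
To see that this is enough, suppose that $\|g(t_j)\|\le R$ along a sequence with $t_{j+1}\ge t_j+1$. Then $\|g\|\le Re^{2L}$ on each interval $[t_j,t_j+1]$. So $h(t_j)\to\infty$, which contradicts $h(t_j)\le1/c_R$.

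Let $J$ be the rotation by $\pi/2$, so that $\det(z,z')=\ip{Jz}{z'}$.

\textbf{Regime $\det(AV)<0$.} The matrix $A^{-\top}V^\top J$ has negative determinant. It therefore has real eigenvalues $c_+>0>c_-$, with eigenvectors $z_\pm$ that we normalize by $\det(z_+,z_-)=1$. With $w_\pm:=A^\top z_\pm$,
\[
\det(z_\pm,Mz_\pm)=\ip{V^\top Jz_\pm}{\Sigma A^\top z_\pm}=c_\pm\ip{w_\pm}{\Sigma w_\pm}.
\]
Hence, in the basis $(z_+,z_-)$ and for some function $\tau(t)$,
\[
\dot g=\begin{pmatrix}\tau&\alpha\\\beta&-\tau\end{pmatrix}g,\qquad
\alpha=-c_-\ip{w_-}{\Sigma w_-}>0,\qquad\beta=c_+\ip{w_+}{\Sigma w_+}>0 .
\]
Since $g(0)=I$, all four entries $g_{ij}$ in this basis are positive for $t>0$. Put $h:=\log(g_{11}g_{22})=\log(1+g_{12}g_{21})$, which is positive for $t>0$. Then
\[
\dot h=\alpha\frac{g_{21}}{g_{11}}+\beta\frac{g_{12}}{g_{22}}\ge2\sqrt{\alpha\beta\,(1-e^{-h})}.
\]
Moreover $\ip{w_+}{\Sigma w_+}\ip{w_-}{\Sigma w_-}\ge\det(w_+,w_-)^2\det\Sigma$, and $\det(w_+,w_-)=\det A\ne0$. Thus
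\begin{equation}\label{eq:h}
\dot h\ge c\sqrt{\CS}\qquad\text{and}\qquad e^h\le C\|g\|^2\qquad\text{for }t\ge1,
\end{equation}
which gives \eqref{eq:escape}.

\textbf{Regime $\rank A+\rank V=3$.} Suppose first that $A=pq^\top$ with $|p|=1$ and $q\ne0$, and that $V$ is invertible. Then $\dot G=V\Sigma q\,p^\top G$. So $GJp=Jp$ for all $t$, and $\det G=\ip p{Gp}$. Since $|gJp|=(\det G)^{-1/2}$, the bound $\|g\|\le R$ implies $R^{-2}\le\det G\le R^2$ and $\|G\|\le R^2$. The function $h:=\ip{V^{-\top}q}{Gp}$ has $\dot h=\ip q{\Sigma q}\det G$, so it satisfies \eqref{eq:escape}.

If instead $V=pq^\top$ and $A$ is invertible, then $K:=G^{-\top}$ solves $\dot K=-A\Sigma q\,p^\top K$, and $\|K/\sqrt{\det K}\|=\|g\|$. The same argument applies with $K$ and $-A$ in place of $G$ and $V$.

\textbf{Assumption 2.} For $g\in\mathrm{SL}_2(\R)$ let $\Phi(g):=\int\log|g\xi|\,d\mu_0(\xi)$ and $Z(g):=\Sigma(g\cdot\mu_0)-\frac12I$. The matrix $Z$ is symmetric and traceless, so $\tr(VA^\top Z)=0$. For $h(t):=\Phi(g(t))$ we get
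\[
\dot h=\tr(M\Sigma)-\tfrac12\tr M=\tr(MZ)=\tr(VZA^\top Z)\ge c\|Z\|^2 .
\]
Since $h(0)=0$ and $Z(I)\ne0$, we have $h(t)\ge h(1)>0$ for $t\ge1$.

Suppose that $Z(g)=0$ for some $g$, and put $B:=(gg^\top)^{-1}$. By concavity of the logarithm,
\[
-2\Phi(g)=\int\log\ip x{Bx}\,d(g\cdot\mu_0)\ge\int\ip x{(\log B)x}\,d(g\cdot\mu_0)=\tfrac12\log\det B=0 .
\]
So $Z$ does not vanish on the compact set $\{g:\|g\|\le R,\ \Phi(g)\ge h(1)\}$, and \eqref{eq:escape} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circle}]
In Cases 1 and 4 the first assumption of Theorem~\ref{thm:circle} holds, so $|\CR_2|\to1$.

Suppose that $V=I$, $\det A<0$, and $\mu_0$ has an $L^p$ density. H\"older's inequality gives $f_\varepsilon\le C\varepsilon^{1-1/p}$. By \eqref{eq:sigma1}, Lemma~\ref{lem:aux}(i) and \eqref{eq:h}, we have $\CS\le Ce^{-(1-1/p)h}$. Using \eqref{eq:h} once more, $\CS\le Ce^{-(1-1/p)h/2}\,\dot h$ for $t\ge1$. This is integrable, so Lemma~\ref{lem:motion}(a) applies.

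In Case 3 we have $VA^\top+AV^\top=2a_{11}v_{11}I$. Write $a_\pm:=a_{11}\pm a_{22}$ and $Z=\varrho\left(\begin{smallmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&-\cos\varphi\end{smallmatrix}\right)$. Multiplying out gives
\[
\tr(VZA^\top Z)=\frac{\varrho^2}2\Big[a_+^2\frac{v_{11}}{a_{22}}+a_-^2\Big(\frac{v_{12}}{a_{11}}\sin2\varphi-\frac{v_{11}}{a_{22}}\cos2\varphi\Big)\Big].
\]
The bracket is positive for all $\varphi$ if
\[
\frac{v_{11}}{a_{22}}>0\qquad\text{and}\qquad(a_+^4-a_-^4)\frac{v_{11}^2}{a_{22}^2}>a_-^4\frac{v_{12}^2}{a_{11}^2}.
\]
The upper bound in \eqref{eq:case3cond} forces $a_{11}a_{22}>0$, so $A$ is definite. Since $a_+^4-a_-^4=8a_{11}a_{22}(a_{11}^2+a_{22}^2)$, the second inequality above is then the lower bound in \eqref{eq:case3cond}. The second assumption of Theorem~\ref{thm:circle} therefore holds, and $|\CR_2|\to1$.

Finally, the characteristic polynomial of $V$ has discriminant $a_-^2v_{11}^2/a_{22}^2-4a_{22}v_{12}^2/a_{11}$. This is negative by the upper bound in \eqref{eq:case3cond}. By Lemma~\ref{lem:motion}(b), $\CR_2(t)$ does not converge.
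\end{proof}

\end{document}
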